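\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{sat}{Theorem}[section]
\newtheorem{lem}[sat]{Lemma}
\newtheorem{kor}[sat]{Corollary}
\newtheorem{prop}[sat]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\numberwithin{equation}{section}
\newcommand{\BR}{\mathbb R}
\newcommand{\BS}{\mathbb S}
\newcommand{\BZ}{\mathbb Z}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\CF}{\mathcal F}
\newcommand{\CG}{\mathcal G}
\newcommand{\CZ}{\mathcal Z}
\newcommand{\FN}{\mathfrak N}
\newcommand{\II}{\mathrm{II}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Pf}{Pf}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title[Distances between random points]{What the distances between random points know about the topology of a manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that any two closed manifolds of the same dimension can be smoothly embedded in euclidean space so that their correlation integrals agree at every scale. If they also have the same Euler characteristic then, for any given $k$, the same can be achieved for the joint distribution of the distances between $k$ random points.
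\end{abstract}

\maketitle

\section{Introduction}

Many of the tools used to learn about a closed submanifold $M\subset\BR^s$ from a sample look at only a few points at a time. The method of Grassberger and Procaccia \cite{GP} counts pairs. What it measures is the {\em correlation integral}, that is the volume of the thick diagonal
$$DM(\epsilon)=\{(x,y)\in M\times M:\ |x-y|\le\epsilon\}$$
as a function of $\epsilon$. The dimension of $M$ is the limiting slope of the log-log plot of this function. Grillet and Souto \cite{GS} showed that this is a remarkably cheap way to find the dimension: if $M$ has reach at least $1$ then of the order of $\vol(M)^{1/2}$ points suffice. In contrast, the algorithm of Niyogi, Smale and Weinberger \cite{NSW} for the homology needs a sample which fills $M$. Grillet and Souto also point out that close triples only appear at about $\vol(M)^{2/3}$ points, and that it is unclear how to draw rigorous conclusions from a log-log plot.

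This suggests the following question. {\em Suppose that we knew the log-log plot exactly, at all scales. Which topological invariants of $M$, besides the dimension, could we compute from it? And what would we gain by using triples, or $k$-tuples, instead of pairs?}

To make this precise, let $\mu_k(M)$ be the push-forward of the riemannian measure of $M^k$ under the map
$$(x_1,\dots,x_k)\mapsto\big(|x_i-x_j|\big)_{i,j\le k}.$$
Knowing $\mu_k(M)$ amounts to knowing $\vol(M)$ and the distribution, up to congruence, of $k$ independent uniform points of $M$. Knowing $\mu_2(M)$ amounts to knowing the correlation integral, or equivalently Brylinski's beta function \cite{Brylinski}. The measure $\mu_3$ determines the angle statistics used in \cite[Section 6]{GS}, and $\mu_k$ determines the distribution of the persistence diagram of a subsample of size $k$, as used in \cite{BGMP}. See \cite{BGMNO} for recent work on invariants of this kind.

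There are reasons to expect these measures to know a lot. By Gromov's reconstruction theorem \cite[$3\frac12$.5]{Gromov}, all the $\mu_k$ together determine $M$ up to congruence. Already $\mu_2$ determines a generic finite set \cite{BK}, and it recognizes round circles and round $2$-spheres \cite{OHara}. On the negative side, M\'emoli and Needham \cite{MN} disproved a conjecture of Brinkman and Olver \cite{BO} by constructing non-congruent simple closed plane curves with the same $\mu_2$. Their examples concern congruence rather than topology. Our first result is that the dimension is the only diffeomorphism invariant which is a function of the correlation integral.

\begin{sat}\label{sat pairs}
For every $d\ge1$ there is $s$ such that any two closed $d$-manifolds have smooth embeddings $M_0,M_1\subset\BR^s$ with
$$\vol(DM_0(\epsilon))=\vol(DM_1(\epsilon))\quad\text{for all }\epsilon>0.$$
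\end{sat}

Here and below manifolds are $C^\infty$, and need not be connected or orientable. Those in the statements of this introduction are non-empty. So, for instance, a sphere and a surface of genus $100$ can have exactly the same log-log plot. Passing from pairs to larger tuples gains one invariant, and only one.

\begin{sat}\label{sat tuples}
Let $d\ge1$ and $k\ge2$.
\begin{enumerate}
\item There is $s=s(d,k)$ such that any two closed $d$-manifolds with the same Euler characteristic have smooth embeddings $M_0,M_1\subset\BR^s$ with $\mu_k(M_0)=\mu_k(M_1)$.
\item Conversely, if $k\ge\binom{d+2}2$, or if $d=2$ and $k\ge3$, then closed $d$-dimensional submanifolds with the same $\mu_k$ have the same Euler characteristic.
\end{enumerate}
\end{sat}

In odd dimensions the hypothesis in (1) is automatically satisfied. Part (2) is a simple consequence of the Gauss--Bonnet--Chern formula.

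\subsection*{Other estimators}
Local PCA, nearest neighbor methods and the like use all sample points in a ball, however many these are. The answer for them is the same. Given a sample $x_1,\dots,x_n$, define its {\em $\epsilon$-cluster} to be the matrix of distances between those $x_i$, listed in order, which satisfy $|x_i-x_1|\le\epsilon$.

\begin{sat}\label{sat balls}
Two closed $d$-manifolds have the same Euler characteristic if and only if they have smooth embeddings in some euclidean space, with equal volume and equal diameter, such that the following holds. For every $n$ and every $\epsilon$ smaller than the diameter, the $\epsilon$-cluster of $n$ independent uniform points has the same distribution for both.
\end{sat}

We also get a statement about arbitrary estimators. It says that at the sample size of \cite{GS}, and well beyond it, the dimension is the only topological feature of a manifold which one can be sure to detect, even if the manifold is repeated many times.

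\begin{kor}\label{kor samples}
Let $M_0,M_1$ be closed $d$-manifolds. Let $k=2$ or, if $\chi(M_0)=\chi(M_1)$, let $k\ge2$ be arbitrary. There is $c>0$ such that for every $N$ there are submanifolds $W_0,W_1$ of a euclidean space, with reach at least $1$ and volume $cN$, such that:
\begin{enumerate}
\item $W_i$ is diffeomorphic to the disjoint union of $N$ copies of $M_i$, and
\item any test which receives $n$ independent uniform points from an arbitrarily rotated copy of $W_i$, and returns $i$ with probability at least $90\%$, needs $n\ge N^{k/(k+1)}$.
\end{enumerate}
\end{kor}

Let us be clear about what we do not prove. Our embeddings are special, as they have to be in view of \cite{OHara}, and we say nothing about generic ones. The number $s$ in Theorems \ref{sat pairs} and \ref{sat tuples} does not depend on the manifolds, but it is very large, and we do not know whether Theorem \ref{sat pairs} holds for orientable surfaces in $\BR^3$. Finally, for even $d\ge4$ we do not find the first $k$ at which the Euler characteristic becomes visible.

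\subsection*{The proofs}
In Section \ref{sec stat} we encode $\mu_k$ by a vector $T$ which is additive for pieces lying in orthogonal subspaces. We also exhibit a sphere and a projective plane with the same correlation integral. The heart of the paper is Section \ref{sec geom}. There we show that the changes of $T$ which can be produced inside a disk form a group $\CG$, and that modulo $\CG$ the vector $T$ does not depend on the embedding at all. This turns an exact equality of measures into an equality of topological invariants. The resulting invariant behaves well under cutting and pasting, and in Section \ref{sec cob} we use cobordism theory to see that it only depends on the Euler characteristic. For pairs, the sphere and the projective plane remove that dependence too. Theorems \ref{sat pairs} and \ref{sat tuples} are proved in Section \ref{sec match}, and the other two statements in Section \ref{sec other}.

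Several ingredients are borrowed. That the Euler characteristic is singled out by being locally computable is a theme of Gilkey \cite{Gilkey} and Levitt \cite{Levitt}, whose results concern invariants given by a local formula. Section \ref{sec cob} adapts arguments of Reinhart \cite{Reinhart} and of Karras, Kreck, Neumann and Ossa \cite{KKNO}, together with the idea of Conner--Floyd \cite{CF} and Stong \cite{Stong} of representing cobordism classes by bundles. Moments indexed by graphs are standard in the theory of graph limits \cite{Lovasz}. The inclusion-exclusion in Proposition \ref{prop key} is in the spirit of the polynomial functors of \cite{Weiss}.

\section{The statistics}\label{sec stat}

In this section we describe the embeddings we work with and rewrite $\mu_k$ in a convenient way. We fix $d\ge1$ and $k\ge2$ once and for all. A quantity is {\em bounded} if it is bounded in terms of $d$ and $k$ alone.

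\begin{defi}
A {\em spherical embedding} of a manifold $M$ is an injective smooth immersion $\Phi$ of $M$ into the unit sphere of a finite dimensional euclidean space, such that the {\em kernel}
$$\kappa_\Phi(x,y)=\langle\Phi(x),\Phi(y)\rangle$$
is non-negative. Its {\em rank} is the dimension of the span of its image. Two points are {\em neighbors} if $\kappa_\Phi(x,y)\neq0$, and a {\em chain} is a sequence of points in which consecutive ones are neighbors.
\end{defi}

The kernel determines $\Phi$ up to congruence, and in particular it determines the induced metric and volume. Applying Whitney's theorem inside a small spherical cap, we see that every compact manifold of dimension at most $d$ has a spherical embedding of rank at most $2d+2$. We call these {\em Whitney embeddings}. There are two ways of making new embeddings out of old ones.

\begin{lem}\label{lem join}
\begin{enumerate}
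\item If $\Phi,\Psi$ are spherical embeddings of $M,N$, then $\Phi\otimes\Psi$ is a spherical embedding of $M\times N$. It has kernel $\kappa_\Phi\kappa_\Psi$ and induces the product metric.
\item Let $\Phi_1,\dots,\Phi_m$ be spherical embeddings of open sets $U_i\subset M$. Let $w_i:M\to[0,1]$ be smooth, with $\supp w_i\subset U_i$ and $\sum w_i^2=1$. Then the {\em join} $\bigoplus w_i\Phi_i$ is a spherical embedding of $M$, with kernel $\sum w_i(x)w_i(y)\kappa_{\Phi_i}(x,y)$.
\end{enumerate}
\end{lem}

\begin{proof}
In (1), the kernel is $1$ only if both factors are, and the two terms of $d\Phi\otimes\Psi+\Phi\otimes d\Psi$ are orthogonal. In (2), wherever $w_i>0$ we recover $\Phi_i$ by normalizing the $i$-th component. So the join is injective and an immersion.
\end{proof}

Let $\CF$ be the set of finite connected graphs with vertex set $\{1,\dots,j\}$ for some $1\le j\le k$. Multiple edges are allowed and loops are not. For $\Gamma\in\CF$ and a spherical embedding $\Phi$ of a closed manifold $M$ set
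\begin{equation}\label{eq moments}
t_\Gamma(\Phi)=\int_{M^j}\ \prod_{\text{edges }ab\text{ of }\Gamma}\kappa_\Phi(x_a,x_b)\ d\vol(x_1)\cdots d\vol(x_j),
\end{equation}
where the volume is the one induced by $\Phi$. The graph with one vertex gives $\vol(M)$. We collect these numbers in the vector
$$T(\Phi)=(t_\Gamma(\Phi))_{\Gamma\in\CF}\in\BR^\CF.$$

\begin{lem}\label{lem moments}
Spherical embeddings $\Phi_0,\Phi_1$ of closed manifolds have $T(\Phi_0)=T(\Phi_1)$ if and only if their images have the same $\mu_k$.
\end{lem}

\begin{proof}
On the unit sphere we have $|x-y|^2=2-2\langle x,y\rangle$, so we may view $\mu_k$ as a compactly supported measure on Gram matrices. It is determined by its moments. These are the integrals \eqref{eq moments} for possibly disconnected graphs on $k$ vertices, and each is the product of the integrals for the components. Conversely, $\mu_k$ determines $\vol(M)$, and hence $\mu_j$ for all $j\le k$.
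\end{proof}

The following coincidence is what makes pairs special.

\begin{lem}\label{lem example}
There are spherical embeddings of $\RP^2$ and $\BS^2$ with the same $\mu_2$.
\end{lem}

\begin{proof}
For a unit vector $x\in\BR^3$ set
$$\Phi_0(\pm x)=x\otimes x\quad\text{and}\quad\Phi_1(x)=\tfrac12\,(1,x)\otimes(1,x).$$
The kernels are $|\langle x,y\rangle|^2$ and $\big(\frac{1+\langle x,y\rangle}2\big)^2$. The map $\Phi_0$ multiplies the round metric by $2$ and $\Phi_1$ preserves it, so both images have area $4\pi$. By Archimedes' theorem, $\langle x,y\rangle$ is uniform in $[-1,1]$ when $x,y$ are independent and uniform in $\BS^2$. Hence both kernels are distributed as the square of a uniform variable in $[0,1]$.
\end{proof}

Explicitly, both surfaces have $\vol(DM(\epsilon))=16\pi^2\big(1-\sqrt{1-\epsilon^2/2}\big)$ for $\epsilon\le\sqrt2$.

\section{Some geometry}\label{sec geom}

In this section we study how $T$ changes when we change the manifold or the embedding. Until Proposition \ref{prop key}, all we use about the graphs in $\CF$ is the following property:
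\begin{itemize}
\item[$(*)$] if the integrand in \eqref{eq moments} does not vanish, then every $x_a$ is joined to $x_1$ by a chain with at most $k-1$ steps.
\end{itemize}

\subsection{Long necks}
Fix an even smooth function $w:\BR\to[0,1]$ with support in $(-1,1)$ and with $\sum_{n\in\BZ}w(t-n)^2=1$. Let $Y$ be a closed $(d-1)$-manifold, possibly empty, with a spherical embedding $\iota$. Let $A,B$ be compact $d$-manifolds whose boundaries are identified with $Y$. Write $A^+$ for $A$ with a collar $Y\times[0,1]$ attached, and let $\alpha,\beta$ be spherical embeddings of $A^+,B^+$. The manifold
$$A\cup\big(Y\times[0,4k]\big)\cup B$$
is diffeomorphic to $A\cup_YB$ and contains $A^+$ and $B^+$. Let $t$ be the coordinate along the neck, extended by $0$ on $A$ and by $4k$ on $B$. We denote by $\alpha*\beta$ the join, with weights $w(t-n)$ for $n=0,\dots,4k$, of the following embeddings:
\begin{itemize}
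\item $\alpha$ for $n=0$, and $\beta$ for $n=4k$;
\item $\iota(y)\otimes(\cos\frac t2,\sin\frac t2)$ on $Y\times(n-1,n+1)$ for $0<n<4k$.
\end{itemize}
The weights are smooth because $w=1$ near $0$. If $\alpha,\beta,\iota$ have bounded rank, so does $\alpha*\beta$.

\begin{lem}\label{lem neck}
If $A',B',\alpha',\beta'$ are a second such choice, for the same $Y$ and $\iota$, then
$$T(\alpha*\beta)+T(\alpha'*\beta')=T(\alpha*\beta')+T(\alpha'*\beta).$$
\end{lem}

\begin{proof}
The values of $t$ at two neighbors differ by less than $2$. By $(*)$, a tuple with $t(x_1)<2k$ which contributes to \eqref{eq moments} lies in $\{t<4k-2\}$, and there the kernel does not involve $B$ or $\beta$. In the same way, the contribution of the tuples with $t(x_1)>2k$ does not involve $A$ or $\alpha$. So $T(\alpha*\beta)$ is a function of $\alpha$ plus a function of $\beta$.
\end{proof}

\subsection{Twisted products}
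Let $B,F$ be closed manifolds, $\tilde B\to B$ a double cover, and $\sigma$ a smooth involution of $F$. The associated {\em twisted product} is the quotient $E=\tilde B\times_{\BZ/2}F$. Note that $\chi(E)=\chi(B\times F)$.

\begin{lem}\label{lem twist}
The manifolds $E$ and $B\times F$ have spherical embeddings with the same $T$.
\end{lem}

\begin{proof}
Take spherical embeddings $\Phi_B,\Phi_F$. Replacing $\Phi_F$ by $\frac1{\sqrt2}(\Phi_F\oplus\Phi_F\circ\sigma)$, we may assume that its kernel satisfies $\kappa_F(\sigma f,\sigma f')=\kappa_F(f,f')$. Choose a riemannian metric on $B$, and $\eta>0$ such that balls of radius at most $2k\eta$ are strongly convex. Cover $B$ by finitely many $\eta$-balls $U_i$, with weights $w_i$ as in Lemma \ref{lem join}.

A section of $\tilde B$ over $U_i$ identifies $E|_{U_i}$ with $U_i\times F$, which we embed by $\Phi_B\otimes\Phi_F$. Take the join of these embeddings. Let $U$ be a ball of radius $2k\eta$, and identify $E|_U$ with $U\times F$ using a section. Since $U\cap U_i$ is connected, the two identifications over it agree or differ by $\sigma$. So the kernel over $U$ is
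$$\sum_iw_i(b)w_i(b')\,\kappa_B(b,b')\,\kappa_F(f,f').$$
The same construction for the trivial cover embeds $B\times F$ with the same kernel over $U$. By $(*)$, the tuples with $x_1$ over the center of $U$ contribute the same in both cases. Integrating over $B$ gives the claim.
\end{proof}

\subsection{Adjustments}
We next isolate those changes of an embedding which can be transplanted from one manifold to another.

\begin{defi}
An {\em adjustment} consists of a manifold $\Omega$ diffeomorphic to an open subset of $\BR^d$, compact sets $K\subset K'\subset\Omega$, and spherical embeddings $\phi,\phi'$ of $\Omega$ such that:
\begin{itemize}
\item[(a)] the two kernels agree on pairs of points outside $K$, and
\item[(b)] for both embeddings, every chain with at most $2k$ steps which starts in $K$ stays in $K'$.
\end{itemize}
Its {\em effect} is $T(\phi'|_{K'})-T(\phi|_{K'})$, where the integrals \eqref{eq moments} are taken over tuples in $K'$. We denote by $\CG_r$ the set of effects of adjustments in which $\phi,\phi'$ have rank at most $r$, and set $\CG=\bigcup_r\CG_r$.
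\end{defi}

Exchanging $\phi$ and $\phi'$ changes the sign of the effect. Taking the disjoint union of two adjustments, in orthogonal spaces, adds their effects. Thus
\begin{equation}\label{eq group}
-\CG_r=\CG_r\quad\text{and}\quad\CG_r+\CG_{r'}\subset\CG_{r+r'},
\end{equation}
and $\CG$ is a subgroup of $\BR^\CF$.

Suppose that two spherical embeddings $\Phi,\Phi'$ of a closed manifold satisfy (a) and (b) for some compact sets $K\subset K'$. A tuple which is not contained in $K'$ either avoids $K$, and then contributes equally for $\Phi$ and $\Phi'$, or meets $K$, and then contributes nothing by $(*)$. Hence
\begin{equation}\label{eq effect}
T(\Phi')-T(\Phi)=T(\Phi'|_{K'})-T(\Phi|_{K'}).
\end{equation}
In particular this difference lies in $\CG$ whenever $K'$ has a neighborhood diffeomorphic to an open subset of $\BR^d$. Conversely, every element of $\CG$ can be produced inside the closed $d$-disk $D$.

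\begin{lem}\label{lem disk}
Let $Y=\partial D$ and $g\in\CG_r$. There are spherical embeddings $\delta,\delta'$ of $D^+$, of rank at most $r+2d+2$, with
$$T(\alpha*\delta')-T(\alpha*\delta)=g$$
for every $A$ with boundary $Y$ and every spherical embedding $\alpha$ of $A^+$.
\end{lem}

\begin{proof}
Take an adjustment with effect $g$ and identify $\Omega$ with an open subset of the interior of $D$. Let $\theta:D^+\to[0,\frac\pi2]$ be smooth, supported in $\Omega$ and equal to $\frac\pi2$ near $K'$. With $\psi$ a Whitney embedding of $D^+$, set
$$\delta=\cos\theta\cdot\psi\oplus\sin\theta\cdot\phi,\qquad\delta'=\cos\theta\cdot\psi\oplus\sin\theta\cdot\phi'.$$
The kernels of $\alpha*\delta$ and $\alpha*\delta'$ agree outside $K$, and near $K'$ they are those of $\phi$ and $\phi'$. Moreover, every neighbor of a point of $K'$ lies in $\Omega$ and is a neighbor of it for $\phi$, respectively $\phi'$. So (a) and (b) hold, and \eqref{eq effect} gives the claim.
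\end{proof}

\subsection{Changing the embedding}
We come to the main point. Under an arbitrary embedding all points may be neighbors of each other, so that even a change supported in a tiny ball interacts with the whole manifold and is not an adjustment. Nevertheless we have:

\begin{prop}\label{prop key}
For every $r$ there is $r'=r'(r,d,k)$ such that
$$T(\Phi)-T(\Phi')\in\CG_{r'}$$
for any two spherical embeddings $\Phi,\Phi'$, of rank at most $r$, of the same closed $d$-manifold $M$.
\end{prop}

\begin{proof}
We first build a reference embedding. Take the barycentric subdivision of a triangulation of $M$, so fine that every open vertex star lies in a chart. Color each vertex by the dimension of the simplex whose barycenter it is. The colors define a simplicial map $f$ from $M$ to the standard simplex $\Delta\subset\BR^{d+1}$, which we endow with the sup-metric. It has the following property:
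\begin{equation}\label{eq fold}
\text{a connected set whose image has diameter $<\tfrac1{d+1}$ lies in a chart.}
\end{equation}
Indeed, some coordinate of $f$ is positive on the whole set. The locus where this coordinate is positive is the disjoint union of the open stars of the vertices of the corresponding color.

Set $\eta=\frac1{5k(k+1)(d+1)}$ and cover $\Delta$ by a bounded number $m$ of open sets of diameter at most $\eta$. Let $U_1,\dots,U_m$ be their preimages, and choose weights $w_i$ as in Lemma \ref{lem join}. Let $\Psi$ be the join of the restrictions to the $U_i$ of a Whitney embedding of $M$. Then $\Psi$ has bounded rank, and the images under $f$ of two $\Psi$-neighbors are within $\eta$ of each other. By \eqref{eq group} it suffices to prove the claim for $T(\Phi)-T(\Psi)$.

For $S\subset\{1,\dots,m\}$ consider the join
\begin{equation}\label{eq interpolate}
\Phi_S=\cos\theta_S\cdot\Psi\oplus\sin\theta_S\cdot\Phi,\qquad\theta_S=\frac\pi2\sum_{i\in S}w_i^2.
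\end{equation}
It is $\Psi$ when $S$ is empty and $\Phi$ when $S$ is everything. By inclusion-exclusion,
$$T(\Phi)-T(\Psi)=\sum_{S\neq\emptyset}C_S,\quad\text{where}\quad C_S=\sum_{R\subset S}(-1)^{|S\setminus R|}\,T(\Phi_R).$$
Write $C_S$ as an integral with respect to a fixed background measure. Suppose that a tuple avoids $\supp w_i$ for some $i\in S$. Then $\Phi_R$ and $\Phi_{R\cup\{i\}}$ agree near all its points, so they have the same kernel and the same volume density there. The terms thus cancel in pairs at that tuple. It follows that $C_S=0$ unless some set of at most $k$ points meets $\supp w_i$ for every $i\in S$.

Suppose that there is such a set, and let $Z\subset\Delta$ be its image. Set
\begin{align*}
K&=\textstyle\bigcup_{i\in S}\supp w_i,\\
K'&=\{x:\operatorname{dist}(f(x),Z)\le(2k+1)\eta\},\\
\Omega&=\{x:\operatorname{dist}(f(x),Z)<(2k+2)\eta\}.
\end{align*}
Every point of $f(K)$ is within $\eta$ of $Z$. For $R\subset S$ the kernels of $\Phi_R$ and $\Psi$ agree outside $K$, and two $\Phi_R$-neighbors are either $\Psi$-neighbors or both in $K$. Hence $\Psi$ and $\Phi_R$ satisfy (a) and (b).

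The image of a component of $\Omega$ is a connected subset of a union of at most $k$ balls of radius $(2k+2)\eta$. Its diameter is therefore at most $4k(k+1)\eta<\frac1{d+1}$. By \eqref{eq fold} each component lies in a chart. Sending the components into disjoint balls, we see that $\Omega$ is diffeomorphic to an open subset of $\BR^d$.

Now \eqref{eq effect} shows that $T(\Phi_R)-T(\Psi)\in\CG_{r+m(2d+2)}$ for every $R\subset S$. Since the signs in $C_S$ add up to zero, $C_S$ is a signed sum of these differences. Altogether at most $3^m$ differences occur, and the claim follows from \eqref{eq group}.
\end{proof}

\section{Some cobordism}\label{sec cob}

In this section we show that the two operations of Lemmas \ref{lem neck} and \ref{lem twist} suffice to relate any two manifolds with the same Euler characteristic. Let $\CZ$ be the free abelian group on the diffeomorphism classes $[M]$ of non-empty closed $d$-manifolds, connected or not, and set $[\emptyset]=0$. An {\em exchange} is an element of the form
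$$[A\cup_YB]+[A'\cup_YB']-[A\cup_YB']-[A'\cup_YB].$$
Taking $Y,A',B'$ empty, we see that $[M\sqcup N]-[M]-[N]$ is an exchange. A {\em twist} is an element $[E]-[B\times F]$, where $E$ is a twisted product.

\begin{prop}\label{prop cob}
There is a finite list of twists, depending only on $d$, with the following property. If $\chi(M_0)=\chi(M_1)$, then $[M_0]-[M_1]$ is a signed sum of a bounded number of exchanges and of twists from the list.
\end{prop}

We write $a\approx b$ if $a-b$ is a signed sum of a bounded number of exchanges. We will only ever combine a bounded number of such relations. The disjoint union of $n$ copies of $M$ is denoted by $nM$, and cobordism always means unoriented cobordism.

\begin{lem}\label{lem surgery}
If $M$ and $M'$ are cobordant and $\chi(M)=\chi(M')$, then $[M]\approx[M']$.
\end{lem}

\begin{proof}
Let $0\le\lambda\le d+1$. Suppose that $N'$ arises from $N$ by $n$ simultaneous surgeries of index $\lambda$, meaning that $n(\BS^{\lambda-1}\times D^{d-\lambda+1})$ is replaced by $n(D^\lambda\times\BS^{d-\lambda})$. For two such pairs, the elements $[N']-[N]$ differ by a single exchange. Choose one of these elements and call it $c_\lambda(n)$.

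We have $c_0(n)\approx[n\BS^d]$. Considering $n$ disjoint cancelling pairs of handles, we get $c_\lambda(n)+c_{\lambda+1}(n)\approx0$. Hence $c_\lambda(n)\approx(-1)^\lambda[n\BS^d]$.

Let $W$ be a cobordism from $M$ to $M'$. It has a self-indexing Morse function \cite[Theorem 4.8]{Milnor}, say with $n_\lambda$ critical points of index $\lambda$. So
$$[M']-[M]\approx\sum_{\lambda=0}^{d+1}(-1)^\lambda[n_\lambda\BS^d]\approx[n_+\BS^d]-[n_-\BS^d],$$
where $n_+$ and $n_-$ count the critical points of even and odd index. It remains to arrange that $n_+-n_-=\chi(W)-\chi(M)$ vanishes. If $d$ is even this is automatic, because $2\chi(W)=\chi(\partial W)$. If $d$ is odd, we first add to $W$ copies of $\RP^{d+1}$ or of $\RP^{d+1}\#(\BS^1\times\BS^d)$, whose Euler characteristics are $1$ and $-1$.
\end{proof}

We now recall the structure of the cobordism ring $\FN_*$. By Thom \cite{Thom}, it is a polynomial algebra over $\BZ/2$ with one generator $x_n$ in each degree $n$ not of the form $2^j-1$. For $x_n$ one can take any $n$-manifold for which $s_n$, the sum of the $n$-th powers of the Stiefel--Whitney roots, is non-zero. For example $x_2=\RP^2$. By Dold \cite{Dold}, the generators of odd degree can be taken of the form $\BS^a\times_{\BZ/2}\mathbb{CP}^b$ with $a,b>0$, where $\BZ/2$ acts by the antipodal map and by complex conjugation.

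\begin{lem}\label{lem ideal}
The classes in $\FN_d$ with even Euler characteristic are spanned by the classes of twists.
\end{lem}

\begin{proof}
Let $J\subset\FN_*$ be the span of the classes of twists of all dimensions. It is a graded ideal, because we can multiply the fiber $F$ by any manifold with the trivial involution.

We claim that all generators other than $x_2$ can be taken to be twisted products whose base and fiber have positive dimension. In odd degrees this is Dold's theorem. For even $n\ge4$ let $E=\BS^2\times_{\BZ/2}\RP^{n-2}$, where the involution of the fiber changes the sign of two homogeneous coordinates. This is the projectivization of $L\oplus L\oplus\BR^{n-3}$, with $L$ the tautological line bundle over $\RP^2$. Its mod $2$ cohomology ring and its total Stiefel--Whitney class are
$$(\BZ/2)[a,c]\big/\big(a^3,\,(c+a)^2c^{n-3}\big)\quad\text{and}\quad(1+a)^3(1+c+a)^2(1+c)^{n-3}.$$
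Therefore
$$s_n(E)=3a^n+2(c+a)^n+(n-3)c^n=c^n=a^2c^{n-2}\neq0,$$
which proves the claim.

Modulo $J$, every generator other than $x_2$ is thus a product of classes of lower degree. By induction, $\FN_*/J$ is generated by $x_2$. The Euler characteristic mod $2$ vanishes on $J$ and is $1$ on every power of $x_2$. So its kernel in $\FN_d$ is $J\cap\FN_d$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop cob}]
Since $\FN_d$ is finite, finitely many twists suffice in Lemma \ref{lem ideal}. These form the list. If $\chi(M_0)=\chi(M_1)$, then the class of $M_0-M_1$ in $\FN_d$ is a sum of distinct twists from the list. Let $E$ be the disjoint union of their twisted products and $E'$ that of their untwisted products. Then $M_0\sqcup E'$ and $M_1\sqcup E$ are cobordant and have the same Euler characteristic. By Lemma \ref{lem surgery} we get $[M_0]-[M_1]\approx[E]-[E']$. Up to a bounded number of exchanges, the right side is the sum of the chosen twists.
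\end{proof}

\section{Matching the thick diagonals}\label{sec match}

In this section we put the pieces together.

\subsection{Building the embeddings}
Choose a Whitney embedding $\Phi_M$ for each diffeomorphism class of closed $d$-manifolds, and let $I:\CZ\to\BR^\CF$ be the homomorphism with $I[M]=T(\Phi_M)$. For vectors in $\BR^\CF$ write $a\equiv b$ if $a-b\in\CG_r$ with $r$ bounded. By \eqref{eq group} we may combine a bounded number of such relations. By Proposition \ref{prop key}, we have
\begin{equation}\label{eq invariant}
T(\Phi)\equiv I[M]\quad\text{for every spherical embedding $\Phi$ of $M$ of bounded rank.}
\end{equation}

\begin{lem}\label{lem chi}
If $\chi(M_0)=\chi(M_1)$, then $I[M_0]\equiv I[M_1]$. Moreover, we always have $I[M\sqcup N]\equiv I[M]+I[N]$.
\end{lem}

\begin{proof}
Apply Lemma \ref{lem neck} with Whitney embeddings for $\iota,\alpha,\beta,\alpha',\beta'$. Together with \eqref{eq invariant}, this shows that $I\equiv0$ on every exchange, which includes the second claim. By Lemma \ref{lem twist} the same holds for the twists in the list of Proposition \ref{prop cob}. Here the ranks are bounded because the list is finite. The first claim now follows from that proposition.
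\end{proof}

\begin{lem}\label{lem realize}
If $M_0,M_1$ are non-empty and $I[M_0]\equiv I[M_1]$, then they have spherical embeddings of bounded rank with the same $\mu_k$.
\end{lem}

\begin{proof}
Write $M_i=A_i\cup_YD$ with $Y=\partial D$. Choose Whitney embeddings $\iota$ of $Y$ and $\alpha_i$ of $A_i^+$. By Lemma \ref{lem neck}, the vector
$$g=T(\alpha_0*\delta)-T(\alpha_1*\delta)$$
does not depend on the spherical embedding $\delta$ of $D^+$. Taking for $\delta$ a Whitney embedding, we get from \eqref{eq invariant} that $g\equiv0$. Now take instead the embeddings $\delta,\delta'$ which Lemma \ref{lem disk} provides for $g$. Then
$$T(\alpha_1*\delta')=T(\alpha_1*\delta)+g=T(\alpha_0*\delta).$$
Both embeddings have bounded rank, and Lemma \ref{lem moments} applies.
\end{proof}

Lemmas \ref{lem chi} and \ref{lem realize} together prove part (1) of Theorem \ref{sat tuples}. For pairs we have one more relation at our disposal.

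\begin{proof}[Proof of Theorem \ref{sat pairs}]
Let $k=2$. By what we just proved, we may assume that $d$ is even and that $n=\chi(M_0)-\chi(M_1)$ is positive. Let $Q$ be the disjoint union of $n$ copies of $(\RP^2)^{d/2-1}$, which for $d=2$ is a set of $n$ points. Set
$$N_0=\RP^2\times Q\quad\text{and}\quad N_1=\BS^2\times Q.$$
Embed these by the tensor products of the embeddings in Lemma \ref{lem example} with one Whitney embedding of $Q$. By Lemma \ref{lem join} the two volumes agree, and the two kernels have the same distribution. Hence $I[N_0]\equiv I[N_1]$.

Since $\chi(N_0)=n$ and $\chi(N_1)=2n$, the manifolds $M_0\sqcup N_0$ and $M_1\sqcup N_1$ have the same Euler characteristic. Lemma \ref{lem chi} gives
$$I[M_0]+I[N_0]\equiv I[M_1]+I[N_1].$$
So $I[M_0]\equiv I[M_1]$, and Lemma \ref{lem realize} provides the embeddings.
\end{proof}

\subsection{Reading off the Euler characteristic}
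Part (2) of Theorem \ref{sat tuples} is trivial for odd $d$. Since $\mu_k$ determines $\mu_j$ for $j\le k$, the next proposition completes the proof of the theorem.

\begin{prop}\label{prop converse}
Let $M\subset\BR^s$ be a closed submanifold of even dimension $d$.
\begin{enumerate}
\item For $k=\binom{d+2}2$, the restriction of $\mu_k(M)$ to any neighborhood of the zero matrix determines $\chi(M)$.
\item If $d=2$, then $\mu_3(M)$ determines $\chi(M)$.
\end{enumerate}
\end{prop}

\begin{proof}
By the Gauss--Bonnet--Chern theorem \cite{Chern} and the Gauss equation, we have $\chi(M)=\int_M\Pf(\II)$. Here $\Pf$ is a universal $O(d)$-invariant polynomial in the inner products of the values of the second fundamental form $\II$.

A polynomial of degree at most $2$ on $\BR^d$ can be prescribed uniquely at the $k$ points $0$, $e_i$ and $e_i+e_j$ with $i\le j$. Let $\psi\ge0$ be a continuous function on distance matrices, positive at the matrix of this configuration and supported very close to it. Consider a tuple $x\in M^k$ with $\psi(|x_a-x_b|/\epsilon)\neq0$, where $\epsilon$ is small. Its first $d+1$ points span an affine $d$-plane $V$ at angle $O(\epsilon)$ from $T_{x_1}M$. Near $x_1$, the manifold is the graph over $V$ of a map whose $C^3$-norm is bounded independently of the tuple.

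After rescaling by $1/\epsilon$, the projection of the tuple to $V$ is close to a congruent copy of our configuration. So there is a unique map $q_x:V\to V^\perp$ of degree at most $2$ whose graph contains the tuple, and by Taylor's theorem
$$\Pf(D^2q_x)=\Pf(\II_{x_1})+O(\epsilon).$$
The left side depends only on the distances between the points of $x$. Moreover
$$\lim_{\epsilon\to0}\ \epsilon^{-d(k-1)}\int_{M^k}\psi\Big(\frac{|x_a-x_b|}\epsilon\Big)\Pf(D^2q_x)=c\cdot\chi(M),$$
where $c>0$ is the integral of $\psi$ over the tuples in $\BR^d$ with $x_1=0$. This proves (1).

For (2), let $H$ be the trace of $\II$. Write $M$ near $x$ as the graph of $u\mapsto\frac12\II(u,u)+O(|u|^3)$ over $T_xM$. The area element is $1+\frac12|\II(u,\cdot)|^2+O(|u|^3)$. Computing gaussian moments gives the standard expansions
\begin{align*}
\frac1{2\pi t}\int_Me^{-|y-x|^2/2t}\,dy&=1+\frac t8\big(2|\II|^2-|H|^2\big)+o(t),\\
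\frac1{2\pi t}\int_M(y-x)\,e^{-|y-x|^2/2t}\,dy&=\frac t2H+o(t),
\end{align*}
uniformly in $x$. The integral over $x$ of the first expression is determined by $\mu_2$. The integral of the squared norm of the second is determined by $\mu_3$, because $\langle y-x,z-x\rangle$ is a function of the distances between $x,y,z$. So $\mu_3$ determines $\int|H|^2$ and $\int|\II|^2$, and their difference is $4\pi\chi(M)$.
\end{proof}

\section{Other estimators}\label{sec other}

In this section we prove the two remaining statements from the introduction.

\subsection*{Estimators based on balls}
We run the same argument with more graphs and fewer embeddings.

\begin{proof}[Proof of Theorem \ref{sat balls}]
Suppose first that the embeddings exist. Take $n=\binom{d+2}2$ and restrict to the event that all $n$ points belong to the cluster. This shows that the measures $\mu_n$ agree near the zero matrix, so the Euler characteristics agree by Proposition \ref{prop converse}.

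For the converse let $k=2$, and replace $\CF$ by the set of all finite loopless multigraphs, with any number of vertices, in which the vertex $1$ is adjacent to every other vertex. Define $T$ and $\CG$ accordingly. Property $(*)$ still holds, and with it \eqref{eq group}, \eqref{eq effect} and Lemmas \ref{lem neck}, \ref{lem twist} and \ref{lem disk}. We need a substitute for Proposition \ref{prop key}.

Given a background riemannian metric on a compact manifold, call a spherical embedding {\em $\eta$-fine} if neighbors are within distance $\eta$. Joins provide such embeddings for every $\eta$. Let $M$ be closed, let $\eta$ be so small that sets of diameter at most $(4k+1)\eta$ lie in charts, and let $\Psi,\Phi$ be $\eta$-fine. Choose weights $w_1,\dots,w_m$ whose supports have diameter at most $\eta$. All the embeddings $\Phi_{\{1,\dots,i\}}$ from \eqref{eq interpolate} are $\eta$-fine. Two consecutive ones satisfy (a) and (b), with $K=\supp w_i$ and with $K'$ its closed $2k\eta$-neighborhood, which lies in a chart. By \eqref{eq effect} we get $T(\Phi)-T(\Psi)\in\CG$.

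All sufficiently fine embeddings of $M$ thus define the same class $\bar I[M]\in\BR^\CF/\CG$. Since any two metrics are bi-Lipschitz, this class is a diffeomorphism invariant, and we get a homomorphism $\bar I:\CZ\to\BR^\CF/\CG$.

The embeddings in Lemma \ref{lem twist} are as fine as we wish if the balls $U_i$ are small and $\Phi_F$ is fine. So $\bar I$ vanishes on twists. For exchanges, consider the map
$$A\cup\big(Y\times[0,4k]\big)\cup B\to A\cup_YB$$
which collapses the neck. If $\alpha,\beta,\iota$ are fine enough, it sends neighbors for $\alpha*\beta$ to points as close as we wish. It is also a uniform limit of diffeomorphisms. Transporting $\alpha*\beta$ by one of these, we see that $T(\alpha*\beta)$ represents $\bar I[A\cup_YB]$. By Lemma \ref{lem neck}, $\bar I$ vanishes on exchanges.

If $\chi(M_0)=\chi(M_1)$, then Proposition \ref{prop cob} gives $\bar I[M_0]=\bar I[M_1]$. Repeat the proof of Lemma \ref{lem realize} with sufficiently fine embeddings in place of the Whitney embeddings $\iota,\alpha_0,\alpha_1,\delta$. We get $g\in\CG$, and hence spherical embeddings of $M_0$ and $M_1$ with the same $T$. They have the same $\mu_2$, so the same volume and the same diameter. The diameter is at most $\sqrt2$ because kernels are non-negative.

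For every $j$, the moments of the measure $\prod_{a=2}^j\langle x_1,x_a\rangle\cdot\mu_j$ on Gram matrices are entries of $T$. Dividing by the density, we see that the two measures $\mu_j$ agree on the set where $|x_1-x_a|<\sqrt2$ for all $a$. Finally, the expectation of a function of the $\epsilon$-cluster is a sum over the possible sets of indices in the cluster. For each index $a$ outside the cluster, write $\mathbf 1_{|x_a-x_1|>\epsilon}=1-\mathbf 1_{|x_a-x_1|\le\epsilon}$ and expand. Every resulting term is a power of the volume times an integral against some $\mu_j$, over the set where $|x_1-x_a|\le\epsilon$ for all $a$. For $\epsilon<\sqrt2$ these terms agree.
\end{proof}

\subsection*{Arbitrary estimators}
A sample which is sparse enough contains no information beyond $\mu_k$, and this gives the corollary.

\begin{proof}[Proof of Corollary \ref{kor samples}]
Take the spherical embeddings of $M_0,M_1$ with the same $\mu_k$ constructed in Section \ref{sec match}. Let $W_i$ consist of $N$ copies of $M_i$ in mutually orthogonal subspaces. Points in different copies are at distance $\sqrt2$, so the reach of $W_i$ is bounded below independently of $N$. A fixed rescaling makes it at least $1$.

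Sample $n$ points, and record in which copy each of them lies. These labels have the same distribution for $i=0,1$. Given labels for which no copy receives more than $k$ points, the Gram matrix of the sample has the same distribution in both cases. The two distributions of the Gram matrix are therefore at total variation distance at most $\binom n{k+1}N^{-k}$.

We may assume that neither $W_i$ spans the ambient space. If we apply a Haar random rotation, then the distribution of the sample given its Gram matrix does not depend on $i$. So the same bound holds for the samples themselves. A test which is right with probability $90\%$ for every rotation forces $\binom n{k+1}N^{-k}\ge0.8$, and hence $n^{k+1}\ge N^k$.
\end{proof}

\end{document}
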